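# The Exact Total Complexity of SAGA and of Its Probabilistic Interpolation with Minibatch SAGA

Claude

*Autonomous unpublished manuscript*

## Abstract

The SAGD method of Bibi, Sailanbayev, Ghanem, Gower and Richtárik minimizes a strongly convex average of $n$ smooth convex functions. It mixes SAGA steps with minibatch steps of size $\tau$, taken with probability $q$. We determine its worst-case total complexity, including the constant, when the condition number $\kappa$ is at most $n$. For SAGA our formula is exact at finite $n$, under a mild arithmetic condition on $\kappa$. For general $(q,\tau)$ it is exact up to a factor $1+O(\sqrt{\tau/n})$. The lower bounds hold for every constant stepsize. At $\kappa=n$, for example, the complexity of SAGA is about $2.18n$, against earlier bounds of $5n$ and $4.55n$. It follows that randomizing the minibatch size gives no first-order gain, and we find the precise minibatch size at which linear speedup ends. We also give closed-form bounds that improve the SAGD theorem for all $n$, $\kappa$, $q$ and $\tau$.

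## 1 Introduction

Training a supervised model usually leads to a finite sum problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

Fix $n\ge2$ and $0<\mu\le L\le L_{\max}$. We consider the class of all problems, in any dimension, in which each $f_i$ is convex and $L_{\max}$-smooth, and $f$ is $\mu$-strongly convex and $L$-smooth. Let $x^*$ be the minimizer, and put

$$\kappa=L_{\max}/\mu,\qquad \chi=\kappa/n.$$

**Variance-reduced methods.** SAG [2] and SAGA [3] converge linearly on (1) by storing one gradient per function. The JacSketch analysis [4] bounds the total complexity of SAGA by $n+4\kappa$. Bibi et al. [1] applied that analysis to SAGD and minimized the resulting bound over $(q,\tau)$.

Later work treated arbitrary samplings [5], optimal minibatch sizes [6] and more general frameworks [7]. For SAGA on our class, the best bound we know is the implicit one of Morin and Giselsson [8, Theorem 4.7]. Smaller constants are available when every $f_i$ is $\mu$-strongly convex [3, 9], which is a narrower class. All of these results are upper bounds, so they do not tell us which parameters are really best.

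**Contributions.**

- Theorem 1 gives the exact worst-case rate of SAGA on an interval of stepsizes, and its exact complexity at the best stepsize.
- Theorem 2 improves the main theorem of [1] for all parameter values. It at least halves the excess of that bound over $n$.
- Theorem 3 gives matching upper and lower bounds for SAGD when $\tau=o(n)$. It covers all $\kappa\le n$, and also $\kappa\gg n$ when the minibatches are large enough.
- Theorem 4 identifies the optimal pairs $(q,\tau)$ to first order.

For SAGA with $\kappa=n\to\infty$, the comparison is as follows.

| Source | Total complexity |
|---|---|
| [1, 4, 5, 6] | at most $5n$ |
| [8] | at most about $4.55n$ |
| Theorem 2 | at most $2.21n$ |
| Theorems 1 and 3 (upper and lower bound) | about $2.18n$ |

The second entry is $n/r$, where $r(1+(1-r)^{-1/2})^2=1$.

Several ingredients are borrowed. Evaluating $f$ at an iterate shifted by the table average comes from [2]. Tangent planes at the stored points are used in [3, 10]. Bounding the variance by a Bregman divergence between the current and stored points is an idea from Katyusha [11]. The expected smoothness bound in terms of $L$ appears in [12]. The auxiliary sequence in Appendix D is a storage function for a Zames–Falb multiplier [13, 14]. What is new is a combination that loses nothing, to first order, on two extremal problems at once.

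## 2 The exact rate of SAGA

All methods in this paper draw independent random sets $I_k\subseteq[n]$ with $\mathbb P(i\in I_k)=p$. They iterate

$$x^{k+1}=x^k-\frac\alpha n\Big[\frac1p\sum_{i\in I_k}\big(\nabla f_i(x^k)-J_i^k\big)+\sum_{i=1}^nJ_i^k\Big], \tag{2}$$

and then overwrite $J_i$ by $\nabla f_i(x^k)$ for $i\in I_k$. In SAGA, $I_k$ is a uniform singleton and $p=1/n$.

Let $r(\alpha)$ be the supremum of those $r\in(0,1)$ for which

$$\mathbb E\|x^k-x^*\|^2=O\big((1-pr)^k\big)$$

holds for every problem in the class and every $(x^0,J^0)$. Set $r(\alpha)=0$ if there is no such $r$. We require $r<1$ because the table is renewed at rate $p$. An iteration costs $np$ gradients on average, so the *total complexity*, meaning the coefficient of $\log(1/\text{accuracy})$, is

$$\Omega=n\big/\sup_{\alpha>0}r(\alpha).$$

Our formulas use the quantities

$$\begin{aligned}
t&=2-p-r, & D&=(2-r)(2s-r)(1+s-r)-ps(2s-r^2),\\
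N&=(1-r)(2s-r)+(1-p)rs, & \nu_p(r,s)&=t\big(1+(r-s)N/D\big).
\end{aligned} \tag{3}$$

Call $(r,s)$ *admissible* if $0<r/2<s<r<1$ and $D>0$.

**Theorem 1.** *Consider SAGA, and let $s=n\mu\alpha$.*

*(i) If $(r,s)$ is admissible and*

$$\chi s\,\nu_p(r,s)\le1-r, \tag{4}$$

*then $r(\alpha)\ge r$. If $s<1$ and $\chi s(2-p-s)<1-s$, then (4) is an equality for some $r$ with $(r,s)$ admissible.*

*(ii) Suppose that $n/\kappa$ is an integer, or that $n\ge5$ and $\kappa\in[2,n-2]$ is rational. Then equality in (4) at an admissible pair implies $r(\alpha)=r$. Moreover $\Omega=n/r^*$, where $r^*$ is the supremum of $r$ over all admissible pairs satisfying (4).*

The proof is in Appendix B. The worst case is a least squares problem whose component Hessians are multiples of orthogonal projections.

## 3 Interpolation with minibatch SAGA

In SAGD, $I_k$ is a uniform subset of size $\tau$ with probability $q$, and a uniform singleton otherwise. Write $\Omega^{q,\tau}$ for its total complexity, and define

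$$\bar\tau=q(\tau-1)+1,\qquad p=\frac{\bar\tau}n,\qquad c=\frac{q\tau(\tau-1)}{\bar\tau(n-1)},\qquad \omega=\frac{cL}\mu,\qquad K=(1-c)\kappa+n\omega .$$

For $i\ne j$ we have $\mathbb P(i,j\in I_k)=pc$. Both $p$ and $c$ are at most $\tau/n$, and Jensen's inequality gives

$$np\le \mathbb E|I_k|^2/\bar\tau=1+c(n-1). \tag{5}$$

In this notation, the main theorem of [1] (its Theorem 2) gives the total complexity

$$\Omega_0=\max\big\{4K,\ n+4\big(1-c+n(c-p)_+\big)\kappa\big\}$$

at the stepsize $\alpha=\bar\tau/(\mu\Omega_0)$. It is stated with $L$ equal to the average of the individual smoothness constants, which is always a valid choice of $L$.

**Theorem 2 (Convergence of SAGD).** *For all $n,\kappa,q,\tau$:*

*(i) The stepsize $\alpha=\bar\tau/\big(\mu(n+(1+\sqrt2)K)\big)$ gives*

$$\frac n{r(\alpha)}\le n+\frac{1+\sqrt2}2K.$$

*(ii) The stepsize $\alpha=\bar\tau/(\mu\Omega_0)$ gives*

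$$\frac n{r(\alpha)}\le\frac{n+\Omega_0}2<\Omega_0.$$

The sharp result involves two functions, defined for $0<r/2<s\le r<1$:

$$G_1(r,s)=\frac{\chi s}{2s-r}\Big[s\,\frac{2-r}{1-r}-\frac{2(r-s)}{1+s-r}\Big],\qquad G_2(r,s)=\frac s2\Big[\chi\,\frac{2-r}{1-r}+\omega\Big].$$

Setting $p=0$ in (3) shows that $G_1=\chi s\,\nu_0(r,s)/(1-r)$. The first function comes from problems of curvature $\mu$, and the second from problems of curvature $L$. Let

$$\mathcal R(\chi,\omega)=\max\big\{r:\ \max\{G_1(r,s),G_2(r,s)\}\le1\text{ for some }s\big\}. \tag{6}$$

**Theorem 3 (Sharp complexity of SAGD).** *Assume $\epsilon:=\sqrt{\max\{p,c\}}<1/6$, and let $\vartheta=1-6\epsilon$.*

*(i) For every $\kappa$,*

$$\Omega^{q,\tau}\le\frac1\vartheta\cdot\frac n{\mathcal R(\chi,\omega)}.$$

*This bound is achieved by $\alpha=(1+2\epsilon)\vartheta ps^*/\mu$, where $s^*$ is an optimal $s$ in (6).*

*(ii) If $\kappa\le n$, then*

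$$\Omega^{q,\tau}\ge\vartheta\cdot\frac n{\mathcal R(\chi,\omega)}.$$

*(iii) If $\kappa>n$ and $\omega\ge2\chi$, then*

$$\vartheta\Big(\frac\kappa2+\frac{n\omega}4\Big)\le\Omega^{q,\tau}\le\frac1\vartheta\Big(\frac\kappa2+\frac{n\omega}4+\frac{3n}2\Big).$$

The proofs are in Appendices C and D. When the initial table consists of true gradients, each of our upper bounds comes with a Lyapunov function that contracts in expectation at every iteration.

## 4 Theoretical analysis

We now optimize over $(q,\tau)$. These parameters enter (6) only through $\omega$.

**Lemma 1.** *The maximum in (6) exists. For $\vartheta\in(0,1]$ and $j=1,2$, we have $G_j(\vartheta r,\vartheta s)\le\vartheta G_j(r,s)$.*

*Proof.* Small pairs with $s=r$ are feasible. By (3),

$$\nu_0(r,s)\ge2-r+\frac{(r-s)rs}{2s-r}. \tag{7}$$

So when $r$ is bounded away from $0$, the constraint $G_1\le1$ keeps $r$ away from $1$ and $s$ away from $r/2$. Compactness gives the maximum.

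The scaling inequality is clear for $G_2$. With $v=s/r\in(1/2,1]$,

$$G_1=\frac{\chi s}{2v-1}\Big[v+\frac v{1-r}-\frac{2(1-v)}{1-(1-v)r}\Big].$$

For fixed $v$ the bracket increases with $r$, because $v>2(1-v)^2$. ∎

**Theorem 4.** *Let $r_0=\mathcal R(\chi,0)$, let $s_0$ be the smallest $s$ with $G_1(r_0,s)\le1$, and put*

$$\omega^*=\frac2{s_0}-\chi\,\frac{2-r_0}{1-r_0}.$$

*Then $\mathcal R(\chi,\omega)=r_0$ for $\omega\le\omega^*$, and $\mathcal R(\chi,\omega)<r_0$ for $\omega>\omega^*$. Moreover $\omega^*\ge1/r_0>1$.*

*Proof.* By (7), $G_1\le1$ implies $\chi s(2-r)/(1-r)\le1$. Hence $\omega^*\ge1/s_0\ge1/r_0$. The function $G_2$ increases with $s$ and $\omega$. So $\mathcal R(\chi,\omega)\le r_0$, with equality exactly when $G_2(r_0,s_0)\le1$. ∎

**Discussion.** Fix $\chi\le1$ and let $\tau/n\to0$. By Theorems 3 and 4, no pair $(q,\tau)$ beats SAGA by more than a factor $1+o(1)$. By (5), a deterministic minibatch minimizes $\omega$ for a given integer mean size. Randomization therefore gives no first-order advantage at any such size.

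Minibatching itself is free up to $\omega=\omega^*$. For $q=1$ and $L/\mu\to\infty$, linear speedup ends at

$$\tau^*=1+\omega^*\frac{(n-1)\mu}L.$$

The rules in [1, 6] have $1/4$ in place of $\omega^*$, and [1] uses $L=L_{\max}$. The true coefficient is always more than four times as large. At $\chi=1$, solving (6) numerically gives $r_0\approx0.4585$, $s_0\approx0.281$ and $\omega^*\approx4.3$.

## 5 Conclusion

For $\kappa\le n$ we found the exact complexity of SAGA and the first-order complexity of SAGD, which settles the choice of $(q,\tau)$ to first order when $\tau=o(n)$. In two regimes we improve the upper bound of [1] without proving sharpness. These are $\kappa>n$ with $\omega<2\chi$, and minibatches so large that $p$ or $c$ is of order one.

## Appendix A: Basic lemmas

Translate so that $x^*=0$ and $f(0)=0$. We drop the index $k$ and mark the next iterate by $+$. Suppose for now that $J_i=\nabla f_i(\phi_i)$ for stored points $\phi_i$. Lemma 4 removes this assumption. Define

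$$F=\frac\alpha pf,\qquad \ell(\zeta)=\frac\alpha{pn}\sum_i\big[f_i(\phi_i)+\langle J_i,\zeta-\phi_i\rangle\big],$$

$$g=\nabla F(x),\qquad u=\nabla\ell,\qquad z=x+u,\qquad \Delta=F(x)-\ell(x).$$

The affine function $\ell$ lies below $F$, and $F$ is $\Lambda$-smooth with $\Lambda=\alpha L/p$. With $\delta=u^+-u$, iteration (2) becomes

$$x^+=x-pu-\delta,\qquad \mathbb E\delta=p(g-u),\qquad z^+=(1-p)z+px=x+(1-p)u.$$

In particular, $z^+$ does not depend on the sample.

**The variance.** Let $V=\mathbb E\|\delta\|^2/p$, conditionally on the past. Every nonnegative $L'$-smooth function $\psi$ satisfies $\|\nabla\psi\|^2\le2L'\psi$. Apply this to each $f_i$ minus its tangent plane at $\phi_i$. Then

$$V=(1-c)\frac{\alpha^2}{\bar\tau^2}\sum_i\|\nabla f_i(x)-J_i\|^2+c\|g-u\|^2\le2(1-c)\frac{\alpha L_{\max}}{\bar\tau}\Delta+c\|g-u\|^2. \tag{8}$$

Note that $\alpha L_{\max}/\bar\tau=\chi\cdot\alpha\mu/p$.

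**The drifts.** For fixed $r\in(0,1)$, let $\mathcal AY=\big(\mathbb E[Y^+\mid\text{past}]-(1-pr)Y\big)/p$. Expanding the updates gives

$$\begin{aligned}
\mathcal A\|x\|^2&=r\|x\|^2-2\langle g,x\rangle+2p\langle g,u\rangle-p\|u\|^2+V,\\
\mathcal A\|u\|^2&=2\langle g,u\rangle-(2-r)\|u\|^2+V,\\
\mathcal A\|z\|^2&=r\|x\|^2-2(1-r)\langle x,u\rangle-t\|u\|^2,\\
\mathcal A\,\ell(z)&=rF(x)+(1-r)\Delta+(1-p)\langle g,u\rangle-t\|u\|^2.
\end{aligned} \tag{9}$$

The last line uses $\ell(z)=\ell(x)+\|u\|^2$ and

$$\mathbb E\,\ell^+(z^+)=(1-p)\ell(z^+)+p\big(F(x)+\langle g,z^+-x\rangle\big).$$

**The Lyapunov function.** Suppose that $s>0$ and $S\in(0,\infty]$ satisfy, for all $\zeta,\zeta'$,

$$F(\zeta')\ge F(\zeta)+\langle\nabla F(\zeta),\zeta'-\zeta\rangle+\frac s2\|\zeta'-\zeta\|^2+\frac1{2S}\|\nabla F(\zeta')-\nabla F(\zeta)\|^2. \tag{10}$$

Let $H\ge F(z)$ and $Q\ge0$ be adapted sequences such that

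$$\begin{aligned}
H^+&\le(1-p)H+pF(x)-\tfrac{p(1-p)}2\big(s\|u\|^2+Q\big),\\
H&\ge F(x)+\langle g,u\rangle+\tfrac12\big(s\|u\|^2+Q\big).
\end{aligned} \tag{11}$$

By strong convexity, these conditions hold for the *basic choice* $s=\alpha\mu/p$, $S=\infty$, $H=F(z)$, $Q=0$. For $y\ge1$ and real $a,b$, put

$$\Psi=yH-\ell(z)+\frac a2\|x\|^2+\frac b2\|u\|^2. \tag{12}$$

Observe that $yH-\ell(z)\ge(y-1)F(z)+(F-\ell)(z)\ge0$.

**Lemma 2.** *Let $\nu=a+b$ and*

$$\beta=pa+b-(1-p)-(1-r)y,\qquad \eta=t(1-sy)-(1-r)(b+y-1),$$

$$M_a=r(y-1)F(x)-a\langle g,x\rangle+\tfrac{ra}2\|x\|^2.$$

*Then*

$$\mathcal A\Psi\le\frac\nu2V-(1-r)\Delta+\frac\beta2\big(\|g\|^2-\|g-u\|^2\big)+\frac\eta2\|u\|^2+M_a-\frac{yt}2Q.$$

*If $a\ge r(y-1)$ and $(2s-r)a=rs(y-1)$, then $M_a\le-\frac{2a-r(y-1)}{2S}\|g\|^2$.*

*Proof.* The two lines of (11) give

$$\mathcal AH\le rF(x)-(1-r)\langle g,u\rangle-\tfrac t2\big(s\|u\|^2+Q\big).$$

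Combine this with (9). The coefficient of $\langle g,u\rangle$ is $\beta$, and that of $\|u\|^2$ is $(\eta-\beta)/2$. This proves the first claim. For the second, write

$$M_a=-r(y-1)\big(\langle g,x\rangle-F(x)\big)-\big(a-r(y-1)\big)\langle g,x\rangle+\tfrac{ra}2\|x\|^2.$$

By (10), both $F(x)$ and $\langle g,x\rangle-F(x)$ are at least $\frac s2\|x\|^2+\frac1{2S}\|g\|^2$. After substitution, the terms in $\|x\|^2$ cancel. ∎

**Lemma 3.** *For admissible $(r,s)$, take*

$$w=t(r-s)/D,\qquad y=1+(2s-r)w,\qquad a=rsw,\qquad b=\nu_p(r,s)-a.$$

*Then $a>0$, $\beta=\eta=0$, and*

$$\mathcal A\Psi\le\frac\nu2V-(1-r)\Delta-\frac{r^2w}{2S}\|g\|^2-\frac{yt}2Q.$$

*Proof.* We have $w>0$ and

$$\nu=t+wN=(1-r)y+(1-p)(1+a),\qquad b+y-1=(2-r)y-p(1+a). \tag{13}$$

The first identity says that $\beta=0$. The second gives $\eta=t(r-s)-wD=0$. Finally, $a-r(y-1)=r(r-s)w\ge0$ and $2a-r(y-1)=r^2w$, so Lemma 2 applies. ∎

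**Lemma 4 (Arbitrary initial tables).** *Let $Z=(x,\phi_1,\dots,\phi_n)$. Suppose that for each problem there are constants $a,C>0$ such that every run started from true gradients admits an adapted sequence $\Phi$ with*

$$\mathcal A\Phi\le0,\qquad \Phi\ge\tfrac a2\|x\|^2,\qquad \Phi^0\le C\|Z^0\|^2.$$

*Then $r(\alpha)\ge r$.*

*Proof.* Let $\rho=1-pr>1-p$. We have $\mathbb E\|\phi_i^+\|^2=(1-p)\mathbb E\|\phi_i\|^2+p\,\mathbb E\|x\|^2$. So these runs satisfy $\mathbb E\|Z^k\|^2\le C'\rho^k\|Z^0\|^2$.

For an arbitrary table, set $\phi_i^0=0$ and write $J_i=\nabla f_i(\phi_i)+e_i$. The error $e_i$ is constant until $i$ is sampled, and zero afterwards. Thus $\mathbb E\|e^k\|^2=(1-p)^k\|e^0\|^2$.

Fix $\rho'\in(\rho,1)$ and $T\ge1$ with $C'\rho^T\le\rho'^T$. For fixed samples, $T$ steps form a Lipschitz map of $(Z,e)$. Comparison with the run restarted from $(Z^k,0)$ gives

$$\|Z^{k+T}\|_{L^2}\le\rho'^{T/2}\|Z^k\|_{L^2}+C_T(1-p)^{k/2}\|e^0\|.$$

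Hence $\mathbb E\|Z^k\|^2=O(\rho'^k)$. Let $\rho'\downarrow\rho$. ∎

In each application below, the bound on $\Phi^0$ follows from smoothness, since $f(0)=0$ and $\nabla f(0)=0$.

**The extremal problems.** A *projection problem* with parameters $(L',m)$ has $f_i(x)=\frac{L'}2\|P_ix\|^2$, where the $P_i$ are orthogonal projections with $\sum_iP_i=mI$. Then $f$ has curvature $mL'/n$.

Such projections exist on $\mathbb R$ for every integer $m\in[1,n]$. For $n\ge5$ they also exist for every rational

$$m\in\big[1+\tfrac1{n-3},\ n-1-\tfrac1{n-3}\big].$$

Indeed, every Hermitian matrix with integer trace and spectrum in this interval is a sum of $n$ orthogonal projections [16]; see also [15] for scalar operators. Apply this to $mI$ and identify $\mathbb C^d$ with $\mathbb R^{2d}$.

**Lemma 5.** *Suppose that $p<1$, that $0<r<r(\alpha)$, and that the class contains a projection problem $(L',m)$. Put $\sigma=\alpha mL'/\bar\tau$ and $\Gamma=(1-c)\sigma/m$. Then:*

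*(a) $\sigma>r/2$, $D(r,\sigma)>0$ and $\Gamma\nu_p(r,\sigma)<1-r$.*

*(b) If $\sigma\ge r$, then $(1-c)rt/m<1-r$.*

*(c) $(1-p)\big(\Gamma\frac{2-r}{1-r}+c\sigma\big)<2$.*

*Proof.* On this problem $g=\sigma x$, and the equality in (8) gives $V=2\Gamma\Delta+c\|g-u\|^2$. Start with $\phi_i^0=\zeta\ne0$ for all $i$, and $x^0=-\sigma\zeta$. Then $u^0=-x^0$, $z^0=0$ and $\ell^0(0)\le0$.

For a quadratic form $Y$ in $Z$, define

$$[Y]=p\sum_{k\ge0}(1-pr)^{-k-1}\,\mathbb EY^k.$$

The series converges because $r<r(\alpha)$; the stored points are handled as in Lemma 4. Telescoping gives $[\mathcal AY]=-Y^0$. Put

$$X=[\|x\|^2],\qquad C=[\langle x,u\rangle],\qquad U=[\|u\|^2],\qquad W=[V]+\|u^0\|^2.$$

Then $X,U,W>0$, and (9) yields

$$\begin{aligned}
(2\sigma-r)X-2p\sigma C+pU&=W, & (2-r)U-2\sigma C&=W,\\
rX-2(1-r)C&=tU, & 2(1-r)[\Delta]&\ge2tU-r\sigma X-2(1-p)\sigma C.
\end{aligned} \tag{14}$$

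(a) Eliminating $C$ from the three equations gives

$$(2\sigma-r)X=(1-p)W+p(1-r)U,\qquad r\sigma X=\big((1-r)(2-r)+\sigma t\big)U-(1-r)W. \tag{15}$$

The first of these shows that $\sigma>r/2$. Eliminating $X$ gives $NW=DU$, with $N$ and $D$ evaluated at $(r,\sigma)$. Hence $D>0$. Substituting the third and then the second equation of (14) into its inequality gives

$$2(1-r)[\Delta]\ge t\big(W+(r-\sigma)U\big)=\nu_p(r,\sigma)W.$$

Since $W>2\Gamma[\Delta]$, part (a) follows.

(b) For $\sigma\ge r$,

$$D-\sigma N=(1-r)\big[(2-r)(2\sigma-r)-pr\sigma\big]+(1-p)\sigma(2\sigma-r-r\sigma)\ge0.$$

Therefore $\sigma\nu_p=t\big(\sigma-(\sigma-r)\sigma N/D\big)\ge tr$. Now apply (a).

(c) If $\sigma<r$, use (a) together with $\nu_p\ge t\ge(1-p)(2-r)$ and $c\sigma<1$.

Now let $\sigma\ge r$. The first two equations of (14) give $tU=(2\sigma-r)X+2(1-p)\sigma C$. Comparing with the third,

$$(\sigma-r)X=-\big(1-r+(1-p)\sigma\big)C,$$

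so $C\le0$. Replace $2tU$ in the inequality of (14) by the sum of the two expressions for $tU$. This gives $2(1-r)[\Delta]\ge(2-r)\sigma X$. Also $[\|g-u\|^2]=\sigma^2X-2\sigma C+U\ge\sigma^2X$. Thus

$$W>\sigma X\Big(\Gamma\frac{2-r}{1-r}+c\sigma\Big).$$

By (15), $(1-p)W\le2\sigma X$, which proves (c). ∎

## Appendix B: Proof of Theorem 1

**Part (i).** Use the basic choice and the weights of Lemma 3. Since $c=0$, inequalities (8) and (4) give $\mathcal A\Psi\le0$. By Lemma 4, it remains to show that $\Psi\ge\frac a2\|x\|^2$. This is clear if $b\ge0$.

Suppose $b<0$. Using $\beta=0$, then (4), then $p\Lambda\le\chi s$, we get

$$(1-r)y\le pa+b\le p\nu\le(1-r)/\Lambda.$$

So $sy\le\Lambda y\le1$, and $\eta=0$ gives $b\ge-(y-1)$. Both $F$ and $F-\ell$ are nonnegative and $\Lambda$-smooth. Hence

$$yH-\ell(z)\ge\frac{(y-1)\|\nabla F(z)\|^2+\|\nabla F(z)-u\|^2}{2\Lambda}\ge\frac{y-1}{2\Lambda y}\|u\|^2\ge-\frac b2\|u\|^2,$$

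as required.

For the existence claim, fix $s$. At $r=s$ we have $D=s(2-s)(1-ps)>0$, and (4) is strict. Increase $r$ until it reaches $1$ or the first zero of $D$. Before that point $r<2s$, because $D<0$ at $r=2s$ whenever $2s<1$. Near the endpoint, either $\nu_p\to\infty$, or $1-r\to0$ while $\nu_p\ge1-p$. So (4) fails there, and continuity gives a point of equality.

**Part (ii).** Under either hypothesis, the class contains the projection problem $(L_{\max},n/\kappa)$. For this problem $\sigma=s$ and $\Gamma=\chi s$. If (4) is an equality, Lemma 5(a) rules out $r<r(\alpha)$. Hence $r(\alpha)=r$.

Next take any $\alpha$ and any $0<r<r(\alpha)$. If $s<r$, Lemma 5(a) shows that $(r,s)$ is admissible and satisfies (4). If $s\ge r$, Lemma 5(b) gives $\chi r\nu_p(r,r)<1-r$. Then $(r,s')$ is admissible and satisfies (4) for $s'$ slightly below $r$. In both cases $r\le r^*$. Together with (i), this proves $\sup_\alpha r(\alpha)=r^*$. ∎

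## Appendix C: Proof of Theorem 2

Note that $\Omega_0>n$: use its second term if $c<1$ and its first if $c=1$. So $s=\alpha\mu/p<1$ in both parts. Use the basic choice with

$$r=\frac{2s}{1+s},\qquad y=\frac{1+s}{1+s^2}\in\Big(1,\frac{1+\sqrt2}2\Big].$$

Then $n/r$ is the claimed bound. We also have

$$2s-r=rs,\qquad 1-sy=(1-r)y,\qquad ry\le1,\qquad (2-r)(1-s)=2(1-r).$$

Let $c_0=0$ in part (i), and $c_0=\min\{c,p,\mu/(4L)\}$ in part (ii). Define

$$\lambda=c_0\max\{\Lambda,1\},\qquad \nu=\frac{ty}{1-c_0-(1-p)\lambda},\qquad a=y-1+\lambda\nu,\qquad b=\nu-a.$$

Since $\Lambda=sL/\mu$, we have $c_0\le\lambda\le1/4$. Moreover $p\lambda\le c_0$. This is trivial in (i). In (ii) it holds because (5) gives $p\Lambda\le sK/n\le1/4$.

**The drift.** Substitution gives $\beta=c_0\nu$ and $b+y-1=(1-\lambda)\nu\ge ty$. Hence $\eta\le0$ and $b\ge1-ry\ge0$. In particular $\Psi\ge\frac a2\|x\|^2$ with $a>0$.

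Smoothness and strong convexity give the standard inequality

$$\|g\|^2\le(\Lambda+s)\big(\langle g,x\rangle-s\|x\|^2\big)+s^2\|x\|^2.$$

Since $s^2\le rs=2s-r$, it implies $c_0\|g\|^2\le\lambda(2\langle g,x\rangle-r\|x\|^2)$. By Lemma 2,

$$M_a+\tfrac\beta2\|g\|^2\le M_{y-1}\le0.$$

Next, (8) and $\|g-u\|^2\le2\Lambda\Delta$ give

$$V-c_0\|g-u\|^2\le2\Gamma_0\Delta,\qquad \Gamma_0=s\big(K/n-c_0L/\mu\big).$$

Therefore $\mathcal A\Psi\le\big(\nu\Gamma_0-(1-r)\big)\Delta$. By Lemma 4, it suffices to show that $\nu\Gamma_0\le(2-r)(1-s)/2$.

**Part (i).** Here $\Gamma_0=(1-s)/(1+\sqrt2)$ and $\nu=ty\le(2-r)(1+\sqrt2)/2$, as needed.

**Part (ii).** We have $4(K-c_0nL/\mu)\le\Omega_0-n$. This follows from the first term of $\Omega_0$ if $c_0=\mu/(4L)$, and from the second if $c_0=\min\{c,p\}$. Thus $\Gamma_0\le(1-s)/4$. Since $c_0\le p$,

$$\nu\le(2-r)y\,\frac{1-c_0/2}{(1-c_0)(1-\lambda)}\le\frac{14}9(2-r)y\le2(2-r).\qquad∎$$

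## Appendix D: Proof of Theorem 3

### Part (i)

Let $r=\vartheta\mathcal R(\chi,\omega)$ and $s_0=\vartheta s^*$. By Lemma 1, both $G_1$ and $G_2$ are at most $\vartheta$ at $(r,s_0)$. Put

$$\hat s=\frac{\alpha\mu}p=(1+2\epsilon)s_0,\qquad \nu=\frac{(1+\epsilon)\vartheta(1-r)}{\chi s_0},\qquad B=2\nu-(2-r).$$

The two constraints and (7) give

$$\nu\ge(1+\epsilon)\nu_0(r,s_0)>2-r,\qquad B\ge\nu,\qquad \omega s_0\le\vartheta B/\nu,\qquad s_0(\chi+\omega)\le2\vartheta. \tag{16}$$

**Step 1: the weights.** Let $s_1=s_0/(1-2ps_0)$, so that $s_1\le(1+\epsilon/2)s_0$. We find an admissible $(r,s)$ with $s\le s_1$ and $\nu_p(r,s)=\nu$.

As a function of $s$, $D$ is a convex quadratic that is negative at $r/2$ and positive at $r$. So the admissible $s$ form an interval ending at $r$. The function $\nu_p$ tends to $\infty$ at its left end and to $t<\nu$ at its right end. If $s_1\ge r$, continuity gives the required $s$.

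Otherwise it suffices to show that $(r,s_1)$ is admissible and $\nu_p(r,s_1)\le\nu$. For $j=0,1$, put

$$\xi_j=\frac{rs_j}{2s_j-r},\qquad E_j=(2-r)(1+s_j-r)\ge\max\{s_j,1-r\}.$$

Then $E_1\ge E_0$ and $\xi_1=\xi_0/(1+2p\xi_0)\le1/(2p)$. At $(r,s_1)$,

$$\frac D{2s_1-r}=E_1-ps_1-p(1-r)\xi_1\ge E_0(1-2p)(1-p\xi_1)>0.$$

Consequently,

$$\frac ND\le\frac{1-r+\xi_1}{E_0(1-2p)(1-p\xi_1)}\le\frac{1+2p}{1-2p}\cdot\frac{1-r+\xi_0}{E_0}.$$

The last fraction is the value of $N/D$ at $(r,s_0)$ with $p=0$. Since $(1+2p)/(1-2p)\le1+\epsilon$, we obtain $\nu_p(r,s_1)\le(1+\epsilon)\nu_0(r,s_0)\le\nu$.

Fix such an $s$, and take $w,y,a,b$ from Lemma 3.

**Step 2: the sequence $H$.** Inequality (10) holds with this $s$ and $S=\Lambda+\hat s/\epsilon$. To see this, let $v=\zeta'-\zeta$ and $v'=\nabla F(\zeta')-\nabla F(\zeta)$. The function $F-\frac{\hat s}2\|\cdot\|^2$ is convex and $\Lambda$-smooth. So the Bregman divergence of $F$ is at least

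$$\frac{\hat s}2\|v\|^2+\frac{\|v'-\hat sv\|^2}{2\Lambda}\ge\frac{(1-\epsilon)\hat s}2\|v\|^2+\frac{\|v'\|^2}{2S},$$

where we used Cauchy–Schwarz. Finally, $(1-\epsilon)\hat s\ge(1+\epsilon/2)s_0\ge s$.

Define $h^0=\nabla F(z^0)$, $h^+=(1-p)h+pg$ and $Q=\|g-h\|^2/S$. Let $H^0=F(z^0)$, and define $H^+$ by equality in the first line of (11). We claim that for all $\zeta$,

$$H\ge F(\zeta)+\langle\nabla F(\zeta),z-\zeta\rangle+\frac s2\|z-\zeta\|^2+\frac1{2S}\|h-\nabla F(\zeta)\|^2. \tag{17}$$

At time zero this is (10). For the induction step, add $1-p$ times (17) to $p$ times (10) with $\zeta'=x$, and use the identity

$$(1-p)\|v\|^2+p\|v'\|^2=\|(1-p)v+pv'\|^2+p(1-p)\|v-v'\|^2.$$

Taking $\zeta=x$ in (17) gives the second line of (11). Taking $\zeta=z$ gives $H\ge F(z)$.

**Step 3: contraction.** Let $\lambda=r^2w/S=ra/(sS)$ and

$$\Phi=\Psi+\frac\lambda2\|h\|^2+\frac{\epsilon\nu}2\|u-h\|^2.$$

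The update of $h$, and the relation $(u-h)^+=(1-p)(u-h)+\delta-\mathbb E\delta$, give

$$\mathcal A\|h\|^2\le\|g\|^2-(1-p)\|g-h\|^2,\qquad \mathcal A\|u-h\|^2\le V-t\|u-h\|^2.$$

By (13), $(2-r)y+r^2w=2(1-r)y+2a+r\ge B$. Also $t\ge(1-p)(2-r)$. Lemma 3 now gives

$$\mathcal A\Phi\le\frac{(1+\epsilon)\nu}2V-(1-r)\Delta-\frac{1-p}2\Big(\frac BS\|g-h\|^2+\epsilon\nu\|u-h\|^2\Big).$$

Insert $V\le2\chi\hat s\Delta+c\|g-u\|^2$ from (8). The coefficient of $\Delta$ is nonpositive, since

$$(1+\epsilon)\nu\chi\hat s=(1+\epsilon)^2(1+2\epsilon)\vartheta(1-r)\le1-r.$$

By Cauchy–Schwarz, the remaining terms have a nonpositive sum provided that

$$\frac{1+\epsilon}{1-p}\Big(\frac{cS\nu}B+\frac c\epsilon\Big)\le1.$$

By (16), $cS=\hat s(\omega+c/\epsilon)\le(1+2\epsilon)(\vartheta+\epsilon)B/\nu$. Since $p,c\le\epsilon^2$, the left side is at most $(1+2\epsilon)(1-4\epsilon)/(1-\epsilon)\le1$. Hence $\mathcal A\Phi\le0$.

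**Step 4: positivity.** We show that $\Phi\ge\frac a2\|x\|^2$. Only the case $b<0$ needs proof. In that case $\beta=0$ shows that $pa$ exceeds both $-b$ and $1-p$. By (13), the equation $\eta=0$ reads

$$y\big[(1-r)(2-r)+st\big]=t+(1-r)p(1+a).$$

The bracket is at least $1-r$, and also at least $t(1+s-r)\ge t/2$. So $y-1\le1+p+pa\le3pa$, and

$$r/s=2-r(y-1)/a\ge2-3p\ge2-\epsilon.$$

By (5), $pL/\mu\le\chi+\omega$. With (16), this gives

$$pS\le(1+2\epsilon)(2\vartheta+\epsilon)\le2-7\epsilon.$$

Since $\nu\ge(1-p)a$ by (13),

$$pa\Big(\frac1\lambda+\frac1{\epsilon\nu}\Big)\le\frac{2-7\epsilon}{2-\epsilon}+\frac\epsilon{1-p}\le1.$$

Cauchy–Schwarz now gives $\lambda\|h\|^2+\epsilon\nu\|u-h\|^2\ge pa\|u\|^2\ge-b\|u\|^2$, as required.

Lemma 4 yields $r(\alpha)\ge\vartheta\mathcal R(\chi,\omega)$, which proves (i).

### Part (ii)

Take any $\alpha$ and any $0<r<r(\alpha)$. Put $s=\alpha\mu/p$ and $s'=\min\{s,r\}$. We show that $G_1$ and $G_2$ are at most $1/\vartheta$ at $(r,s')$. Lemma 1 then gives $\vartheta r\le\mathcal R(\chi,\omega)$, which proves (ii).

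**Curvature $\mu$.** We have $n>36$, because $1/n\le p<1/36$. Among the values of $m$ listed before Lemma 5, choose $m\ge n/\kappa$ such that

$$1/m\ge\big(1-\tfrac1{n-2}\big)\chi\ge(1-2p)\chi.$$

To do so, take $m=1+\frac1{n-3}$ if $n/\kappa$ is below this number. Take $m=\lceil n/\kappa\rceil$ if $n/\kappa\ge n-2$, and a nearby rational otherwise.

The projection problem $(n\mu/m,m)$ lies in the class and has $\sigma=s$. Lemma 5(a) gives $s'>r/2$. If $s<r$, then (3) shows that $\nu_p(r,s)\ge(1-p)^2\nu_0(r,s)$, and we apply Lemma 5(a). If $s\ge r$, we apply Lemma 5(b) with $t\ge(1-p)(2-r)$. In both cases,

$$(1-c)(1-2p)(1-p)^2\,G_1(r,s')\le1.$$

The factor on the left is at least $1-5\epsilon^2\ge\vartheta$.

**Curvature close to $L$.** Let $m'=\lfloor nL/L_{\max}\rfloor$. If $m'L_{\max}/n\ge\mu$, the projection problem $(L_{\max},m')$ lies in the class. It has $\Gamma=(1-c)\chi s$ and $c\sigma\ge s(\omega-c\chi)$. Lemma 5(c) gives

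$$(1-p)(1-2c)\,\frac s2\Big(\chi\frac{2-r}{1-r}+\omega\Big)\le1. \tag{18}$$

Hence $G_2(r,s')\le1/\vartheta$.

Otherwise $L<\mu+L_{\max}/n\le2\mu$, so $\omega\le2c$. Then (7) gives $G_2(r,s')\le G_1(r,s')/2+c\le1/\vartheta$.

### Part (iii)

The hypothesis $\omega\ge2\chi$ implies $m'\ge1$. Since $\kappa>n$, we get $m'L_{\max}/n>\mu$. So (18) holds for every $\alpha$ and every $0<r<r(\alpha)$. Lemma 5(a), applied to the projection problem $(\mu,n)$, gives $s>r/2$. Therefore $\vartheta r(2\chi+\omega)/4\le1$, which is the lower bound.

For the upper bound, take $1/s=2+\chi+\omega/2$ and $r=2s/(1+s)$. Then $2\chi s\le1-2s$, and

$$G_1=\frac{2\chi s(1+s)}{(1-s)(1+s^2)}\le1,\qquad G_2\le\frac{s(2\chi+\omega)}{2(1-s)}\le1.$$

Thus $1/\mathcal R(\chi,\omega)\le1/r=3/2+\chi/2+\omega/4$, and part (i) completes the proof. ∎
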